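\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{deff}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\hpsi}{\widehat{\psi}}
\newcommand{\SAPE}{\mathrm{SAPE}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}

\title{\bf A Short Proof and a Correction of the Balanced Policy
Evaluation Theorem for Right Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
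\maketitle

\begin{abstract}
A treatment policy can be evaluated from censored observational data by
imputing the censored failure times and averaging with balancing weights.
The main theorem of Leete, Kallus, Hudgens, Napravnik and Kosorok (2019)
asserts that this estimator is consistent for universal kernels, and that it
inherits the convergence rate of the survival model when the mean outcomes are
well specified. We give an elementary, self-contained proof of both
conclusions. One algebraic identity replaces the functional delta method and
the analysis of an estimated denominator. The hypothesis on the survival model
has to be corrected, because both assertions are false as printed. We prove the
asserted rate when the survival model converges uniformly or in mean square,
and we prove consistency under the printed hypotheses and a condition on ties.
Two counterexamples show that the corrections cannot be omitted. No further
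restriction is placed on the policy, the weights, the kernels or the overlap.
\end{abstract}

\section{Introduction}

Patients differ in how they respond to treatment, so it is useful to know how a
rule for assigning treatments would perform before adopting it. An
observational survival study presents two obstacles: the recorded treatments
were chosen by another rule, and some failure times are censored.
\citet{leete2019} address the first with the balancing weights of
\citet{kallus2018}, and the second by imputing conditional mean failure times
from a fitted survival function. Their Theorem~1 states that, if the survival
function is estimated at rate $r_n$, then the evaluation error is
$O_p(r_n+1/\sqrt n)$ for well-specified mean outcomes and $o_p(1)$ for
universal kernels.

The difficulty is that an imputed value is a ratio, whose denominator is the
fitted probability of surviving past the censoring time. The original argument
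differentiates this ratio in the Hadamard sense, expands it, assumes a lower
bound on the true denominator, and estimates the probability that the fitted
one is small. It then makes a covariance calculation to pass to the uncensored
estimator, to which it applies Theorem~3 of \citet{kallus2018}.

In this article we multiply the imputation error by the \emph{true} probability
of surviving past the censoring time. A one-line identity bounds the product by
the error of the survival function, with no denominator. The multiplier appears
by itself when we take expectations, since it is also the conditional
probability that the subject needs imputing. We also center the imputed
outcomes directly at their conditional means, so the uncensored estimator is
never needed. The two facts that we use about the weights follow from a known
comparison argument, which we prove in full.

The theorem cannot be proved exactly as printed. Its hypothesis controls the
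survival function in $L^1$, one time point at a time. We give an example that
satisfies every printed hypothesis with $r_n$ of order $n^{-3/8}$ and has error
of order $n^{-1/4}$. In a second example, ties between failure and censoring
times destroy consistency. We therefore keep both conclusions and correct the
hypothesis on the survival model. We also determine what an $L^1$ rate does
yield, namely its square root.

Section~\ref{sec:meth} defines the estimator, reviews earlier arguments and
derives the identity. Section~\ref{sec:theory} states and proves the theorem,
Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:disc}
discusses the scope of the results. Two short lemmas are proved in the
Appendix.

\section{Methods}\label{sec:meth}

\subsection{Problem Setup and Notation}

Each of $n$ independent, identically distributed subjects has covariates
$X\in\mathbb{R}^d$ and a treatment $A\in[m]=\{1,\dots,m\}$. Put $Z=(X,A)$ and
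$\varphi_a(x)=\PP(A=a\mid X=x)$. The potential failure times
$T(a)\in[0,\tau]$ are truncated at a finite time $\tau$, and their means are
$\mu_a(x)=\E[T(a)\mid X=x]$. The failure time $T=T(A)$ and the censoring time
$C\ge0$ are independent given $Z$. We observe $Z$, $Y=\min(T,C)$ and
$\Delta=\I(T\le C)$. Writing $S(t\mid z)=\PP(T>t\mid Z=z)$, we have
\begin{equation}\label{eq:cens}
\E[1-\Delta\mid Z,C]=S(C\mid Z).
\end{equation}

\begin{assumption}\label{as:exch}
For every $a\in[m]$, $T(a)$ and $A$ are independent given $X$.
\end{assumption}

\noindent Hence $\E[T\mid Z]=\mu_A(X)$. A policy $\pi$ assigns to each $x$ a
probability vector $(\pi_a(x))_{a\in[m]}$. The target is its sample-average
policy effect,
\[
\SAPE(\pi)=\avg\sum_{a=1}^m\pi_a(X_i)\mu_a(X_i).
\]
We write $\bar v=n^{-1}\sum_i v_i$ and $\|v\|_n^2=n^{-1}\sum_i v_i^2$.
Variables without a subject index belong to a new subject, independent of the
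sample. All kernels and estimators are taken to be measurable.

\subsection{Existing Approaches}

The usual way to bound optimal balancing weights is to compare them with the
true inverse propensity weights \citep{kallus2018,kallus2020,wong2018}. See
\citet[Section~1.1]{hirshberg2019} and \citet[Section~6.1]{benmichael2021} for
expositions. Our Lemma~\ref{lem:weights} is that argument, and consistency for
universal kernels without censoring is due to \citet{kallus2018}. We claim no
novelty for these two steps. Finer analyses give asymptotic normality for
uncensored outcomes under additional conditions
\citep{hirshberg2019,kong2025}.

Conditional mean imputation and its unbiasedness go back to
\citet{buckley1979}. \citet[Lemma~2]{cui2017} bound the imputation error of
survival trees at a fixed covariate value, assuming a lower bound on survival.
\citet[Corollary~2.3]{voinot2025} obtain consistency in randomized trials from
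uniform consistency of the imputed values. From \citet{leete2019} we take the
idea of combining the Cauchy--Schwarz inequality with a leave-one-out
assumption. Equation \eqref{eq:cens} is the identity behind inverse probability
of censoring weighting \citep{koul1981}, with failure and censoring
interchanged.

\subsection{Imputation of Right Censored Data}

Let $\hS_n(\cdot\mid z)$ be a survival function fitted to $n$ subjects. For
$c<\tau$, the mean of $T$ given $T>c$ and $Z=z$, and its plug-in estimate, are
\[
Q(c,z)=c+\frac{\int_c^\tau S(t\mid z)\,dt}{S(c\mid z)},\qquad
\hQ_n(c,z)=c+\frac{\int_c^\tau \hS_n(t\mid z)\,dt}{\hS_n(c\mid z)}.
\]
The second formula is that of \citet{leete2019}, integrated by parts. Both
values lie in $[c,\tau]$, and any value in $[c,\tau]$ may be used when a
denominator vanishes. For $c\ge\tau$ set $Q=\hQ_n=\tau$. The ideal and
estimated imputed outcomes are
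\[
\tY_i=\Delta_iT_i+(1-\Delta_i)Q(C_i,Z_i),\qquad
\hY_i=\Delta_iT_i+(1-\Delta_i)\hQ_n(C_i,Z_i).
\]
Given $(Z,C)$, both $(1-\Delta)T$ and $(1-\Delta)Q(C,Z)$ have mean
$S(C\mid Z)Q(C,Z)$. Therefore
\begin{equation}\label{eq:unbiased}
\E[\tY\mid Z]=\E[T\mid Z]=\mu_A(X).
\end{equation}

Fix $z$ and $c<\tau$, and suppress them where possible. Subtracting
$S(c)(Q-c)=\int_c^\tau S$ from $\hS_n(c)(\hQ_n-c)=\int_c^\tau\hS_n$ gives
\[
S(c)\,(\hQ_n-Q)=\int_c^\tau(\hS_n-S)\,dt-(\hQ_n-c)\{\hS_n(c)-S(c)\}.
\]
This remains valid when a denominator vanishes. Define
\[
D_n(c,z)=\I(c<\tau)\Big\{\int_0^\tau|\hS_n(t\mid z)-S(t\mid z)|\,dt
+\tau\,|\hS_n(c\mid z)-S(c\mid z)|\Big\}.
\]
Then, for all $c$ and $z$,
\begin{equation}\label{eq:key}
S(c\mid z)\,|\hQ_n(c,z)-Q(c,z)|\le D_n(c,z)
\le2\tau\sup_{t<\tau}|\hS_n(t\mid z)-S(t\mid z)|.
\end{equation}

\subsection{Balanced Policy Evaluation}

Let $\cH_a$ be the reproducing kernel Hilbert space (RKHS) of a positive
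semidefinite kernel $\cK_a$, with norm $\|\cdot\|_{\cK_a}$. Let
$\cH=\bigoplus_a\cH_a$, with $\|f\|_\cH^2=\sum_a\|f_a\|_{\cK_a}^2$. For weights
$W$ and functions $f=(f_1,\dots,f_m)$, the imbalance is
\[
B(W;f)=\avg\Big\{W_if_{A_i}(X_i)-\sum_a\pi_a(X_i)f_a(X_i)\Big\}.
\]
Fix $p\in[1,\infty]$, and let $\|f\|_{p,\gamma_n}$ be the $\ell^p$ norm of
$(\|f_a\|_{\cK_a}/\gamma_{n,a})_{a\in[m]}$. The balanced weights $W^*$ minimize
\[
\fE^2(W)=\sup_{\|f\|_{p,\gamma_n}\le1}B^2(W;f)+\frac1{n^2}W^T\Lambda_nW
\]
over $\cW=\{W\in\mathbb{R}_+^n:\overline W=1\}$. As in the original theorem,
the tuning sequences satisfy
$0<\underline\gamma\le\gamma_{n,a}\le\overline\gamma$ and
$0\prec\underline\kappa I\preceq\Lambda_n\preceq\overline\kappa I$. The weights
depend on the data only through $Z_{1:n}$. The estimator is
\[
\hpsi=\avg W_i^*\hY_i .
\]

\section{Theory}\label{sec:theory}

Assumptions \ref{as:exch}--\ref{as:overlap} are those of \citet{leete2019},
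with the same numbering. Below, $\E_Z$ integrates over $Z$ with the sample held
fixed, while $\E$ integrates over everything.

\begin{assumption}[Convergence rate]\label{as:rate}
For some $r_n\to0$,
\[
\sup_{t<\tau}\E_Z|\hS_n(t\mid Z)-S(t\mid Z)|=O_p(r_n).
\]
\end{assumption}

\begin{assumption}[Leave one out]\label{as:loo}
Let $\hY_i^{(i)}$ be the imputed outcome obtained when $\hS_{n-1}$ is fitted to
the subjects other than $i$. For all $n$ and $i\le n$,
\[
\E[(1-\Delta_i)(\hY_i-\tY_i)^2]\le\E[(1-\Delta_i)(\hY_i^{(i)}-\tY_i)^2].
\]
\end{assumption}

\begin{assumption}[Weak overlap]\label{as:overlap}
Almost surely, $\varphi_a(X)>0$ whenever $\pi_a(X)>0$. The ratio
$w=\pi_A(X)/\varphi_A(X)$ satisfies $\E w^2<\infty$.
\end{assumption}

The next two assumptions are the corrections. The first is used only for the
rate, where it replaces Assumptions \ref{as:rate} and \ref{as:loo}. The second
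is used only for consistency.

\begin{assumption}[Corrected convergence rate]\label{as:strong}
One of the following holds.
\begin{itemize}
\item[(a)] $\max_{i\le n}D_n(C_i,Z_i)=O_p(r_n)$.
\item[(b)] $\E D_{n-1}^2(C,Z)=O(r_n^2)$, Assumption~\ref{as:loo} holds, and
$\inf_{t<\tau}S(t\mid Z)\ge\delta$ almost surely for some $\delta>0$.
\end{itemize}
\end{assumption}

\noindent By \eqref{eq:key}, (a) holds whenever $\hS_n$ converges uniformly at
rate $r_n$. Alternative (b) is a mean square form of
Assumption~\ref{as:rate}. Its lower bound on $S$ is also assumed in the
appendix of \citet{leete2019}.

\begin{assumption}[Ties]\label{as:ties}
Either $\PP(T=C\notin N)=0$ for some fixed countable set $N$, or
Assumption~\ref{as:rate} holds with the supremum inside the expectation.
\end{assumption}

\noindent The first alternative holds if the untruncated failure time or the
censoring time has a continuous conditional distribution function, or takes
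values on a fixed grid. The second is how the appendix of \citet{leete2019}
places the supremum.

\begin{lem}\label{lem:weights}
If Assumption~\ref{as:overlap} holds and $\E[w^2\cK_A(X,X)]<\infty$, then
\[
\sup_{\|f\|_\cH\le1}|B(W^*;f)|=O_p(1/\sqrt n)
\qquad\text{and}\qquad\|W^*\|_n=O_p(1).
\]
\end{lem}

\begin{lem}\label{lem:impute}
Under the conditions of Lemma~\ref{lem:weights}, the imputation error
$R_n=n^{-1}\sum_iW_i^*(\hY_i-\tY_i)$ is
\begin{itemize}
\item[(i)] $O_p(r_n)$ under Assumption~\ref{as:strong};
\item[(ii)] $o_p(1)$ under Assumptions \ref{as:rate}, \ref{as:loo} and
\ref{as:ties};
\item[(iii)] $O_p(\sqrt{r_n})$ under Assumption~\ref{as:loo}, if
$\E D_{n-1}(C,Z)=O(r_n)$.
\end{itemize}
\end{lem}

\noindent The Appendix proves both lemmas.

\begin{deff}
A kernel $\cK$ is \emph{$C_0$-universal} if every continuous function with
compact support is a uniform limit of finite linear combinations of the
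functions $\cK(x,\cdot)$.
\end{deff}

\begin{thm}\label{thm:main}
Fix $\pi$. Suppose that Assumptions \ref{as:exch} and \ref{as:overlap} hold and
that $\E[w^2\cK_A(X,X)]<\infty$.
\begin{itemize}
\item[(i)] If $\|\mu_a\|_{\cK_a}<\infty$ for all $a$ and
Assumption~\ref{as:strong} holds, then
\[
\hpsi-\SAPE(\pi)=O_p(r_n+1/\sqrt n).
\]
\item[(ii)] If every $\cK_a$ is $C_0$-universal and Assumptions \ref{as:rate},
\ref{as:loo} and \ref{as:ties} hold, then
\[
\hpsi-\SAPE(\pi)=o_p(1).
\]
\item[(iii)] If $\|\mu_a\|_{\cK_a}<\infty$ for all $a$,
Assumption~\ref{as:loo} holds and $\E D_{n-1}(C,Z)=O(r_n)$, then
\[
\hpsi-\SAPE(\pi)=O_p(\sqrt{r_n}+1/\sqrt n).
\]
\end{itemize}
\end{thm}

\noindent Parts (i) and (ii) are the two conclusions of the original theorem.
Our moment condition follows from its condition that
$\E[w^2\cK_a(X,X)]<\infty$ for all $a$. Its other moment conditions are not
needed.

\begin{cor}\label{cor:dr}
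If $\|\widehat\mu_a\|_{\cK_a}=O_p(1)$ for all $a$, then Theorem~\ref{thm:main}
also holds for the doubly robust estimator
\[
\hpsi^{\mathrm{DR}}=\avg\sum_a\pi_a(X_i)\widehat\mu_a(X_i)
+\avg W_i^*\{\hY_i-\widehat\mu_{A_i}(X_i)\}.
\]
\end{cor}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the definitions,
\[
\hpsi-\SAPE(\pi)=R_n+B(W^*;\mu)+\avg W_i^*\{\tY_i-\mu_{A_i}(X_i)\}.
\]
Given $Z_{1:n}$, the weights are fixed and the terms of the last average are
independent, with mean zero by \eqref{eq:unbiased}. The conditional variance of
this average is at most $\tau^2\|W^*\|_n^2/n$. Lemma~\ref{lem:weights} and
Chebyshev's inequality give, for any $\hS_n$,
\begin{equation}\label{eq:expansion}
\hpsi-\SAPE(\pi)=R_n+B(W^*;\mu)+O_p(1/\sqrt n).
\end{equation}
If $\mu\in\cH$, then $B(W^*;\mu)=O_p(1/\sqrt n)$ by Lemma~\ref{lem:weights}, so
(i) and (iii) follow from Lemma~\ref{lem:impute}.

For (ii) it remains to show that $B(W^*;\mu)=o_p(1)$. Each $\mu_a$ is bounded,
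and continuous functions with compact support are dense in $L^2$ of the law of
$X$. For any $\eta>0$, universality therefore gives $f\in\cH$ such that
$g=\max_a|\mu_a(X)-f_a(X)|$ has $\E g^2\le\eta^3$. By Cauchy--Schwarz,
\[
|B(W^*;\mu)|\le|B(W^*;f)|+(\|W^*\|_n+1)\,\|g\|_n .
\]
The first term is $o_p(1)$, and $\PP(\|g\|_n>\eta)\le\eta$ by Markov's
inequality. Since $\|W^*\|_n=O_p(1)$ does not depend on $\eta$, we finish by
letting $n\to\infty$ and then $\eta\to0$.
\end{proof}

\noindent Corollary~\ref{cor:dr} follows because
$\hpsi-\hpsi^{\mathrm{DR}}=B(W^*;\widehat\mu)$, which is $O_p(1/\sqrt n)$ by
Lemma~\ref{lem:weights}.

\section{Counterexamples}\label{sec:ex}

This section justifies the corrections and is not used in the proof. Both
examples have bounded kernels, $\gamma_{n,a}=1$, $\Lambda_n=I$ and survival
probabilities bounded away from zero before $\tau$. Both satisfy Assumptions
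\ref{as:exch}--\ref{as:overlap}, and hence all the general hypotheses of the
printed theorem. The functions $\hS_n$ are nonrandom, so sample splitting would
not help.

\subsection{Failure of the Printed Rate}

Take $d=1$, $m=2$, $\pi_1\equiv1$, $\tau=3$ and $\theta\in(0,1)$. For integers
$j\ge1$ let
\[
\PP(X=j)=2^{-j},\qquad\varphi_1(j)=2^{-\theta j}.
\]
Then $\E w^2=\sum_j2^{-(1-\theta)j}<\infty$. Let $T(1)=T(2)$ be uniform on
$\{2,3\}$ and let $C$ be uniform on $\{1,3\}$, independently of each other and
of $Z$. For both treatments use the kernel $1+(1-|x-x'|)_+$. The RKHS of a sum
of kernels contains that of each summand, with no increase in norm
\citep{aronszajn1950}. Thus $\mu_a\equiv5/2$ lies in $\cH_a$, and each function
$x\mapsto(1-|x-j|)_+$ has norm at most one.

Put $j_n=\lceil\frac14\log_2(n+2)\rceil$, $z_n=(j_n,1)$ and
\[
q_n=\PP(X=j_n)\asymp n^{-1/4},\qquad r_n=\PP(Z=z_n)=q_n^{1+\theta}.
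\]
Let $\hS_n=S$, except that $\hS_n(t\mid z_n)=1$ for all $t<\tau$.
Assumption~\ref{as:rate} holds, even with the supremum inside the expectation.
Since $\hQ_n(1,z_n)=3$ and $Q(1,z_n)=5/2$,
\[
\hY_i-\tY_i=\tfrac12(1-\Delta_i)\I(Z_i=z_n).
\]
Assumption~\ref{as:loo} reads $r_n/8\le r_{n-1}/8$, which is true.

Given $Z_{1:n}$, the $\Delta_i$ are independent fair coin flips, and $R_n$ has
variance at most $\|W^*\|_n^2/n$. Hence
\begin{align*}
R_n&=\frac1{4n}\sum_iW_i^*\I(Z_i=z_n)+O_p(1/\sqrt n)\\
&=\frac1{4n}\sum_i\I(X_i=j_n)+O_p(1/\sqrt n)=\frac{q_n}4+O_p(1/\sqrt n).
\end{align*}
The second equality is Lemma~\ref{lem:weights} with $f_1(x)=(1-|x-j_n|)_+$ and
$f_2=0$. By \eqref{eq:expansion},
\[
\hpsi-\SAPE(\pi)=\{\tfrac14+o_p(1)\}\,q_n,
\qquad\text{whereas}\qquad r_n+1/\sqrt n=o(q_n).
\]
This disproves Lemma~1 and the first assertion of Theorem~1 of
\citet{leete2019}. The choice $\theta=1/2$ gives the rates quoted in the
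Introduction.

The example also shows that our exponents are sharp. Here
$\E D_{n-1}^s(C,Z)\asymp q_n^{1+\theta}$ for every $s\ge1$, and $\theta$ may be
arbitrarily close to one. Thus the $L^2$ norm in
Assumption~\ref{as:strong}(b) cannot be replaced by an $L^s$ norm with $s<2$.
Likewise, $\sqrt{r_n}$ in Theorem~\ref{thm:main}(iii) cannot be replaced by
$r_n^\beta$ with $\beta>1/2$.

\subsection{Failure of Consistency under Ties}

Take $m=1$ and the Gaussian kernel. Then $W_i^*=1$ for all $i$, since these
weights minimize both terms of $\fE^2$. Let $X$ be uniform on $[0,1]$, let
$C=X$ and $\tau=4$, and let $T$ be uniform on $\{X,X+2,4\}$ given $X$. With
$r_n=1/(n+2)$, let $\hS_n$ be the survival function of the uniform distribution
on $\{X+r_n,X+2-r_n,4\}$.

For fixed $t$, the two survival functions differ with probability at most
$2r_n$, so Assumption~\ref{as:rate} holds. Moreover $Q(C,Z)=X/2+3$ and
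$\hQ_n(C,Z)=2X/3+2$ for every $n$, so Assumption~\ref{as:loo} holds with
equality. Given $X$, a subject is censored with probability $2/3$. By the law
of large numbers and \eqref{eq:unbiased},
\[
\hpsi-\SAPE(\pi)\longrightarrow\tfrac23\,\E[X/6-1]=-\tfrac{11}{18}
\quad\text{almost surely}.
\]
The second assertion of the printed theorem therefore fails without
Assumption~\ref{as:ties}.

\section{Discussion}\label{sec:disc}

An imputed value is unstable only when survival past the censoring time is
unlikely, and in that case the imputed value is rarely used. Equations
\eqref{eq:cens} and \eqref{eq:key} show that these effects cancel. For this
reason no lower bound on $S$ is needed for consistency, for the square root
rate, or for the full rate under uniform convergence. In the last case the
leave-one-out assumption is also unnecessary.

The discrepancy with the printed rate has a simple source. The appendix of
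\citet{leete2019} bounds the mean \emph{square} of the imputation errors by the
\emph{first} power of the survival error, and Cauchy--Schwarz then gives only a
square root. Our first example shows that this loss is real.

We have considered the evaluation of a fixed policy. The regret bounds in
Theorem~3 of \citet{leete2019} require control that is uniform over a class of
policies, and we make no claim about them.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $k_i,h_i\in\cH$ represent the functionals $f\mapsto f_{A_i}(X_i)$ and
$f\mapsto\sum_a\pi_a(X_i)f_a(X_i)$. Then $B(W;f)=\langle b(W),f\rangle_\cH$,
where $b(W)=n^{-1}\sum_i(W_ik_i-h_i)$. By the bounds on $\gamma_{n,a}$ and
$\Lambda_n$ and the equivalence of norms on $\mathbb{R}^m$,
\[
\fE^2(W)\asymp\|b(W)\|_\cH^2+\|W\|_n^2/n,
\]
with constants that do not depend on $n$, $W$ or the data. Since $W^*$
minimizes $\fE^2$, it suffices to find $V\in\cW$ with $\fE^2(V)=O_p(1/n)$.

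Weak overlap gives $\E[w_i\mid X_i]=1$ and $\E[w_ik_i\mid X_i]=h_i$, both being
finite sums over $a$. In particular $\bar w=1+O_p(1/\sqrt n)$. On the event
$\bar w>0$, whose probability tends to one, take $V_i=w_i/\bar w$. Then
$V\in\cW$ and $\|V\|_n=O_p(1)$.

Let $M=\E\|w_1k_1\|_\cH^2=\E[w^2\cK_A(X,X)]$. The vectors $\xi_i=w_ik_i-h_i$
are independent and centered, and
$\E\|\xi_i\|_\cH^2+\E\|h_i\|_\cH^2=M$. Hence $\E\|\bar\xi\|_\cH^2\le M/n$ and
$\E\|\bar h\|_\cH^2\le M$. It follows that
\[
b(V)=\{\bar\xi+(1-\bar w)\bar h\}/\bar w
\]
has norm $O_p(1/\sqrt n)$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:impute}]
Suppose first that Assumption~\ref{as:strong}(a) holds. By \eqref{eq:key}, with
$0/0=0$, almost surely
\[
|R_n|\le\max_{i\le n}D_n(C_i,Z_i)\cdot
\avg W_i^*\frac{1-\Delta_i}{S(C_i\mid Z_i)}.
\]
By \eqref{eq:cens}, the last average has conditional mean at most
$\overline{W^*}=1$ given $Z_{1:n}$. It is therefore $O_p(1)$, and
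$R_n=O_p(r_n)$.

In all other cases Assumption~\ref{as:loo} holds, and we use
$|R_n|\le\|W^*\|_n\|\hY-\tY\|_n$ with $\|W^*\|_n=O_p(1)$. A subject is
independent of the fit from which it is omitted, so Assumption~\ref{as:loo} and
\eqref{eq:cens} give
\[
\E\|\hY-\tY\|_n^2\le\E\big[S(C\mid Z)\{\hQ_{n-1}(C,Z)-Q(C,Z)\}^2\big].
\]
By \eqref{eq:key}, the right side is at most $\tau\,\E D_{n-1}(C,Z)$. Under
Assumption~\ref{as:strong}(b) it is also at most
$\delta^{-1}\E D_{n-1}^2(C,Z)$. Markov's inequality now proves (i) and (iii),
and reduces (ii) to showing that $\E D_n(C,Z)\to0$.

Under the second alternative of Assumption~\ref{as:ties}, this follows from
\eqref{eq:key} by bounded convergence. Consider the first alternative.
Assumption~\ref{as:rate} and bounded convergence give
$u_n=\sup_{t<\tau}\E|\hS_n(t\mid Z)-S(t\mid Z)|\to0$. Set $\hS_n=S$ outside
$[0,\tau)$, which preserves monotonicity, and write
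$D_n(C,Z)=L_n+\tau J_n\,$ on $\{C<\tau\}$, where
\[
L_n=\int_0^\tau|\hS_n(t\mid Z)-S(t\mid Z)|\,dt,\qquad
J_n=|\hS_n(C\mid Z)-S(C\mid Z)|.
\]
We have $\E L_n\le\tau u_n\to0$, and dominated convergence gives
\[
\E[J_n\I(C\in N)]\le\sum_{t\in N}\min\{u_n,\PP(C=t)\}\to0.
\]
For $\epsilon>0$, the value $\hS_n(C\mid Z)$ lies between the averages of
$\hS_n(\cdot\mid Z)$ over $[C,C+\epsilon]$ and over $[C-\epsilon,C]$. Thus
$J_n\le S(C-\epsilon\mid Z)-S(C+\epsilon\mid Z)+L_n/\epsilon$, and
\[
\limsup_n\E[J_n\I(C\notin N)]\le\PP(|T-C|\le\epsilon,\ C\notin N).
\]
As $\epsilon\to0$, the right side tends to $\PP(T=C\notin N)=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aronszajn(1950)]{aronszajn1950}
Aronszajn, N. (1950), `Theory of reproducing kernels', \emph{Transactions of the
American Mathematical Society} \textbf{68}, 337--404.

\bibitem[Ben-Michael et~al.(2021)]{benmichael2021}
Ben-Michael, E., Feller, A., Hirshberg, D.~A. \& Zubizarreta, J.~R. (2021),
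`The balancing act in causal inference', arXiv:2110.14831.

\bibitem[Buckley and James(1979)]{buckley1979}
Buckley, J. \& James, I. (1979), `Linear regression with censored data',
\emph{Biometrika} \textbf{66}, 429--436.

\bibitem[Cui et~al.(2017)]{cui2017}
Cui, Y., Zhu, R. \& Kosorok, M. (2017), `Tree based weighted learning for
estimating individualized treatment rules with censored data',
\emph{Electronic Journal of Statistics} \textbf{11}, 3927--3953.

\bibitem[Hirshberg et~al.(2019)]{hirshberg2019}
Hirshberg, D.~A., Maleki, A. \& Zubizarreta, J.~R. (2019), `Minimax linear
estimation of the retargeted mean', arXiv:1901.10296, version of January 2019.

\bibitem[Kallus(2018)]{kallus2018}
Kallus, N. (2018), `Balanced policy evaluation and learning', \emph{Advances in
Neural Information Processing Systems} \textbf{31}.

\bibitem[Kallus(2020)]{kallus2020}
Kallus, N. (2020), `Generalized optimal matching methods for causal inference',
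\emph{Journal of Machine Learning Research} \textbf{21}(62), 1--54.

\bibitem[Kong(2025)]{kong2025}
Kong, J. (2025), `On the asymptotics of the minimax linear estimator',
arXiv:2510.16661.

\bibitem[Koul et~al.(1981)]{koul1981}
Koul, H., Susarla, V. \& Van~Ryzin, J. (1981), `Regression analysis with
randomly right-censored data', \emph{Annals of Statistics} \textbf{9},
1276--1288.

\bibitem[Leete et~al.(2019)]{leete2019}
Leete, O.~E., Kallus, N., Hudgens, M.~G., Napravnik, S. \& Kosorok, M.~R.
(2019), `Balanced policy evaluation and learning for right censored data',
arXiv:1911.05728.

\bibitem[Voinot et~al.(2025)]{voinot2025}
Voinot, C., Berenfeld, C., Mayer, I., Sebastien, B. \& Josse, J. (2025),
`Treatment effect estimation in causal survival analysis: Practical
recommendations', arXiv:2501.05836.

\bibitem[Wong and Chan(2018)]{wong2018}
Wong, R.~K.~W. \& Chan, K.~C.~G. (2018), `Kernel-based covariate functional
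balancing for observational studies', \emph{Biometrika} \textbf{105}, 199--213.

\end{thebibliography}

\end{document}
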